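\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{The parameter of the logarithmic barrier is NP-hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that for every $\varepsilon>0$ it is NP-hard to approximate the barrier
parameter of the logarithmic barrier of a polytope in $\R^n$ within a factor of
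$n^{1-\varepsilon}$. A factor of $O(n)$ can be achieved in polynomial time.
\end{abstract}
\maketitle

\section{Introduction}

In the theory of Nesterov and Nemirovskii \cite{NN}, a self-concordant barrier
carries two constants. The self-concordance parameter $\sigma$ bounds its third
derivative in terms of its second, and the barrier parameter $\nu$ does the same
for its first derivative. A path-following method needs $O(\sqrt{\sigma\nu})$
Newton steps per digit of accuracy. Lim \cite{Lim} proved that the optimal
$\sigma$ of a cubic polynomial at a point is NP-hard to compute, and to
approximate within a factor that tends to $1$ as the input grows. He also pointed
out that the barriers used in practice are designed to be self-concordant, so that
his problem does not arise for them.

We ask how much hardness remains for such a barrier, and answer the question for
the most familiar one, the logarithmic barrier of a polytope with $m$ facets in
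$\R^n$. Here the optimal $\sigma$ is $1$, and the optimal $\nu$ satisfies the
textbook bounds $n\le\nu\le m$. We prove that one cannot efficiently tell which
bound is nearer the truth: for every $\varepsilon\in(0,\frac12)$, it is NP-hard to
distinguish $\nu\le n^{1+\varepsilon}$ from $\nu\ge n^{2-\varepsilon}$ among
polytopes with $m\le n^2$ (Theorem~\ref{thm:main}). We also approximate $\nu$
within a factor of $O(\min\{n,m/n\})$ in polynomial time, for all $m$
(Theorem~\ref{thm:alg}). Unless $\mathrm{P}=\mathrm{NP}$, the best exponent of
approximation is therefore $1$ in terms of $n$, and $\frac12$ in terms of $m$.

Much is known about the best parameter over \emph{all} barriers for a convex set;
see \cite{NN,Hi} for lower bounds and \cite{LY} for the upper bound $n$. We know
of no earlier hardness result for the parameter of the logarithmic barrier. Our
results concern $\nu$, and they do not improve the factor in Lim's pointwise
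problem for $\sigma$.

We deduce the hardness from that of finding a nearly sparse real solution of a
linear system. The closest earlier results that we know of exclude factors of the
form $2^{\log^{1-\varepsilon}d}$ for the sparsity, with $d$ unknowns, assuming that
NP has no quasi-polynomial time algorithms \cite{ABSS,AK,FKT}. See
\cite{Bh,SVP} for recent work on related problems about subspaces and lattices. We
need a factor of $d^{1-\varepsilon}$, and most of this article is spent proving
that it is NP-hard (Theorem~\ref{thm:sparse}). The proof does not use the PCP
theorem, although its recursion is modeled on proof composition \cite{AS} and on
the testing of tensor codes \cite{BS}. Its main tool is the lossless condenser of
Guruswami, Umans, and Vadhan \cite{GUV}, in the linear form that Cheraghchi and
Indyk \cite{CI} used for sparse recovery.

\section{The barrier parameter in terms of slacks}

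Let $P=\{x\in\R^n:s_i(x)\ge0,\ i=1,\dots,m\}$ be bounded with nonempty interior
$\Omega$, where the \emph{slacks} $s_i(x)=b_i-a_i^\top x$ have rational
coefficients and $a_i\ne0$. The logarithmic barrier is
$F(x)=-\sum_i\ln s_i(x)$. For $x\in\Omega$ and $h\in\R^n$,
\begin{equation}\label{eq:z}
\nabla^jF(x)(h,\dots,h)=(j-1)!\sum\nolimits_i z_i^j,\qquad
z_i=a_i^\top h/s_i(x).
\end{equation}
Hence $[\nabla^3F(x)(h,h,h)]^2\le4\sigma[\nabla^2F(x)(h,h)]^3$ with $\sigma=1$. If
no inequality is redundant, then no smaller $\sigma$ will do, since a single $z_i$
dominates near the relative interior of a facet.

\begin{definition}[Nesterov--Nemirovskii]
The (optimal) \textbf{barrier parameter} of $F$ is
\[
\nu=\sup_{x\in\Omega,\,h\ne0}\frac{[\nabla F(x)(h)]^2}{\nabla^2F(x)(h,h)}
=\sup_{x\in\Omega,\,h\ne0}\frac{(z_1+\dots+z_m)^2}{z_1^2+\dots+z_m^2}.
\]
\end{definition}

Equivalently, $\nu$ is the least positive number for which
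$(s_1\cdots s_m)^{1/\nu}$ is concave on $\Omega$. Cauchy--Schwarz gives $\nu\le m$.
If $x$ tends to a vertex $v$ and $h=v-x$, then $z_i=1$ for the inequalities tight
at $v$ and $z_i\to0$ for the others, so $\nu\ge n$. We shall also use the standard
inequality \cite[Proposition~2.3.2]{NN}
\begin{equation}\label{eq:semi}
\nabla F(x)(y-x)\le\nu\qquad(x\in\Omega,\ y\in P).
\end{equation}
To \emph{approximate $\nu$ within a factor of $R$} is to output a number in
$[\nu,R\nu]$. All our reductions are deterministic polynomial-time Karp
reductions.

\section{Lossless condensers for non-specialists}

From now on $\log$ has base $2$, and $X$ is a finite-dimensional vector space over
$\F$. A \emph{measure} on a finite set is any real-valued function $\mu$; it may
take negative values. We write $\norm\mu$ for its $\ell^1$-norm and call it
\emph{$K$-sparse} if its support has at most $K$ points. Its image $T\mu$ under a
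map $T$ is obtained by summing over fibers, which increases neither the norm nor
the size of the support. If $A,W\subseteq X$ are subspaces, the images in
$X/(W+A)$ of a set $S\subseteq X/W$ and of a measure $\mu$ on $X/W$ are written
$S/A$ and $\mu/A$. Lists may have repeated entries, and $\E$ denotes the average
over a list.

\begin{definition}
A list $\cA$ of subspaces of $X$ \textbf{$(L,\alpha)$-separates} $X/W$ if
\[
\E_{A\in\cA}|S/A|\ge(1-\alpha)|S|\qquad\text{for all }S\subseteq X/W
\text{ with }|S|\le L.
\]
A list of linear maps on $X$ is an \textbf{$(L,\alpha)$-condenser} if their
kernels $(L,\alpha)$-separate $X$.
\end{definition}

In particular, if $L\ge2$, then two distinct points are identified by at most a
fraction $2\alpha$ of the list. The next result is the expander construction of
\cite[Section~3]{GUV}. Its maps are $\F$-linear when the field size and the
exponent used there are powers of two; see \cite{CI}.

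\begin{theorem}[Guruswami--Umans--Vadhan, Cheraghchi]\label{thm:guv}
For every $\gamma\in(0,1)$ there is a constant $c$ such that, given integers
$w\ge2$, $\kappa\ge1$, and $1/\alpha\ge2$, one can construct in time
$(w\kappa/\alpha)^c$ a $(2^\kappa,\alpha)$-condenser consisting of at most
$(w\kappa/\alpha)^c$ linear maps $\F^w\to\F^e$, where
$e\le(1+\gamma)\kappa+c\log(w\kappa/\alpha)$.
\end{theorem}

Order the support of a measure $\mu$ by decreasing $|\mu|$, breaking ties in a
fixed way. A point is \emph{shadowed} under $A$ if an earlier point has the same
image modulo $A$. Part (ii) below, and its proof, are due to Berinde, Gilbert,
Indyk, Karloff, and Strauss \cite{BGIKS}.

\begin{lemma}\label{lem:rip}
Suppose that $\cA$ $(L,\alpha)$-separates $X/W$ and that $\mu$ is an $L$-sparse
measure on $X/W$.
\begin{enumerate}
\item[(i)] The average $|\mu|$-mass of the shadowed points is at most
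$\alpha\norm\mu$, and also at most $2\alpha(\norm\mu-\max|\mu|)$.
\item[(ii)] $\E_A\norm{\mu/A}\ge(1-2\alpha)\norm\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
The average number of shadowed points among the first $j$ is at most $\alpha j$.
It is zero for $j=1$, so it is also at most $2\alpha(j-1)$. Summation by parts
gives (i). In each fiber, the absolute value of the sum is at least the total
$|\mu|$-mass minus twice the shadowed mass, which gives (ii).
\end{proof}

\begin{lemma}\label{lem:rows}
If $(G_j)$ is an $(L,\alpha)$-condenser on $X$, then for every $e$ the maps
$(x_1,\dots,x_e)\mapsto(G_jx_1,\dots,G_jx_e)$ form an
$(L,2\alpha\log L)$-condenser on $X^e$.
\end{lemma}

\begin{proof}
Let the \emph{loss} of $S\subseteq X^e$ be $|S|$ minus the average size of its
image. We show by induction on $e$ that it is at most $2\alpha|S|\log|S|$ when
$1\le|S|\le L$. The case $e=0$ is trivial. Split $S$ according to the first
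component into classes with $|S_1|\ge|S_2|\ge\cdots$, and give the first component
of $S_i$ the mass $|S_i|$. Unshadowed classes have disjoint images. By induction
and Lemma~\ref{lem:rip}(i), the loss is at most
$2\alpha\sum_i|S_i|\log|S_i|+2\alpha\sum_{i\ge2}|S_i|$. This suffices because
$|S_i|\le|S|/2$ for $i\ge2$.
\end{proof}

\section{Gluing sparse measures}

Lemma~\ref{lem:rip} shows that a sparse measure is determined by its images. We
need a converse: sparse measures on the quotients that agree with one another
should be the images of one sparse measure. In this section `separates' means
`$(L,\alpha)$-separates'.

\begin{definition}
Let $0<\alpha\le10^{-3}$. Three lists $\cA,\cB,\cC$ of subspaces of $X$ form an
\textbf{$(L,\alpha)$-frame} if the following hold.
\begin{enumerate}
\item[(F1)] Each list separates $X$, and separates $X/W$ for every $W$ in the
other two lists. Moreover $\cC$ separates $X/(A+B)$ for all $A\in\cA$, $B\in\cB$.
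\item[(F2)] Suppose a coset $a_A$ of each entry $A\in\cA$ and a coset $b_B$ of each
entry $B\in\cB$ are chosen, and $a_A\cap b_B=\varnothing$ for at most a fraction
$100\alpha$ of the pairs. Then some point of $X$ lies in at least two thirds of
the $a_A$.
\end{enumerate}
A subspace $W$ is \textbf{admissible} if $\cA$ separates $X/W$.
\end{definition}

Thus the entries of $\cB$ and $\cC$ are admissible. We say that measures $\mu_W$
on $X/W$ and $\mu_{W'}$ on $X/W'$ \emph{agree within $\eta$} if
$\norm{\mu_W/W'-\mu_{W'}/W}\le\eta$. The next proof corrects one point at a time
by majority vote, as in the decoding of expander codes \cite{SS}.

\begin{lemma}\label{lem:glue}
Let $K\ge1$ be an integer with $4K\le L$. Suppose that each entry $W$ of an
$(L,\alpha)$-frame carries a $K$-sparse measure $\mu_W$ on $X/W$, and that measures
from different lists agree within $\eta$. Then there is a $3K$-sparse measure
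$\mu$ on $X$ such that
\[
\norm{\mu/W-\mu_W}\le2\eta/\alpha
\]
whenever $W$ is admissible and $\mu_W$ is a $K$-sparse measure on $X/W$ that
agrees within $\eta$ with every $\mu_A$, $A\in\cA$.
\end{lemma}

\begin{proof}
\emph{Choice of $\mu$.} Let $S_A$ be the support of $\mu_A$. Start with
$Z=\varnothing$. As long as some $x\notin Z$ has $x+A\in S_A\cup(Z/A)$ for more
than half of the $A\in\cA$, add it to $Z$. Each addition raises
$\E_A|S_A\cup(Z/A)|$ by at most $\frac12$. If $|Z|$ reached $3K$, separation would
give $3K(1-\alpha)\le K+3K/2$, which is false. So the process stops with
$|Z|<3K$.

Put $\rho_W=\mu_W-\mu/W$, and choose $\mu$ supported on $Z$ to minimize
$\Phi=\E_A\norm{\rho_A}$. This is a linear program, so the minimum is attained.
The $\rho_W$ are $4K$-sparse and agree exactly as well as the $\mu_W$ do. For $W$
as in the statement, Lemma~\ref{lem:rip}(ii) gives
\begin{equation}\label{eq:side}
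(1-2\alpha)\norm{\rho_W}\le\E_A\norm{\rho_W/A}\le\Phi+\eta.
\end{equation}
It therefore suffices to prove $\Phi\le\eta/\alpha$. Suppose instead that
$\eta<\alpha\Phi$. By \eqref{eq:side}, the average of $\norm{\rho_W}$ over each of
the three lists is then at most $2\Phi$.

\emph{Passing to probability measures.} After changing all signs if necessary, the
positive parts satisfy $M:=\E_A\norm{\rho_A^+}\ge\Phi/2>0$. Comparing fiber by
fiber,
\[
\norm{\rho_W^+/W'-(\rho_W/W')^+}=\tfrac12\bigl(\norm{\rho_W}-\norm{\rho_W/W'}\bigr).
\]
Let $W,W'$ be independent random entries of two different lists. By
Lemma~\ref{lem:rip}(ii),
\[
\E\norm{\rho_W^+/W'-\rho_{W'}^+/W}\le\eta+4\alpha\Phi\le10\alpha M.
\]
Taking images preserves the norm of a nonnegative measure. So the average of
$\bigl|\norm{\rho_W^+}-M\bigr|$ is at most $10\alpha M$ over $\cB$ and over $\cC$,
and hence at most $20\alpha M$ over $\cA$. Let
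$p_W=\norm{\rho_W^+}^{-1}\rho_W^+$, or any unit point mass if $\rho_W^+=0$. In both
cases $\norm{Mp_W-\rho_W^+}=\bigl|\norm{\rho_W^+}-M\bigr|$. It follows that
$\rho_A^+=0$ for at most a fraction $20\alpha$ of $\cA$, and that the total
variation distances satisfy
\begin{equation}\label{eq:tv}
\E\,\tfrac12\norm{p_W/W'-p_{W'}/W}\le25\alpha.
\end{equation}

\emph{A coupling.} Choose $C\in\cC$ at random and draw a coset $c$ from $p_C$.
Given these, draw cosets $a_A$ with laws $p_A$, each coupled to $c$ so that their
images in $X/(A+C)$ differ with probability $\frac12\norm{p_A/C-p_C/A}$. Draw
cosets $b_B$ in the same way. For random $A$ and $B$, let $a',b'$ be the images of
$a_A,b_B$ in $X/(A+B)$. By \eqref{eq:tv}, they have the same image in $X/(A+B+C)$
except with probability $50\alpha$.

Let $U$ be the set of points in the support of $p_A/B$ that are not shadowed under
$C$. By (F1) and Lemma~\ref{lem:rip}(i), $\Pr[a'\notin U]\le\alpha$, and then
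$\Pr[b'\notin U]\le26\alpha$ by \eqref{eq:tv}. Reduction modulo $C$ is injective on
$U$. Hence $a'=b'$, which means $a_A\cap b_B\ne\varnothing$, except with
probability $77\alpha$.

\emph{The contradiction.} Some outcome of the cosets thus satisfies the hypothesis
of (F2). We obtain $x\in X$ with $\rho_A(x+A)>0$ for at least a fraction
$\frac23-20\alpha>\frac12$ of $\cA$. The support of $\rho_A$ lies in
$S_A\cup(Z/A)$, so $x\in Z$ by the stopping rule. Increasing $\mu(x)$ slightly now
decreases $\Phi$, contrary to the choice of $\mu$.
\end{proof}

We next construct frames with small quotients. Fix a rational
$\gamma\in(0,\frac1{20}]$. For a positive integer $\ell$, put
\[
L=2^\ell,\qquad k=\lfloor(1+2\gamma)\ell\rfloor.
\]
Until the end of Section~\ref{sec:sparse}, the constants implicit in $O(\cdot)$
depend only on $\gamma$. A linear map on $\F^w$ is \emph{elementary} if it replaces
one coordinate $x_i$ by $x_i+x_j$. We allow $j=i$, which erases the coordinate. By
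Gaussian elimination, every linear map on $\F^w$ is a product of $O(w^2)$
elementary ones.

A frame on $\F^w$ has \emph{width at most $w'$} if its entries have codimension at
most $w'$, and each of the following subspaces contains an admissible subspace of
codimension at most $w'$:
\begin{equation}\label{eq:targets}
\begin{gathered}
T^{-1}(B)\text{, for $T$ elementary and $B\in\cB$;}\\
\text{the kernel of a projection onto at most $k$ coordinates.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:frames}
There is a constant $c_1=c_1(\gamma)$ such that the following hold when $w\ge2$
and $\ell\ge c_1\log w$.
\begin{enumerate}
\item[(a)] If $w=r^3$, then $\F^w$ has an $(L,10^{-3}/r)$-frame of width at most
$(k+1)r^2$.
\item[(b)] If $w\ge(1+8\gamma)\ell$, then $\F^w$ has an $(L,10^{-3})$-frame of width
at most $(1-\gamma)w$.
\end{enumerate}
The frame, and the admissible subspace for any given subspace in
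\eqref{eq:targets}, can be computed in time $(w\ell)^{O(1)}$.
\end{lemma}

\begin{proof}
(a) Let $\alpha=10^{-3}/r$. For large $c_1$, Theorem~\ref{thm:guv} gives an
$(L,\alpha/(2\ell))$-condenser of maps $G_j:\F^r\to\F^k$. On
$X=\F^r\otimes\F^r\otimes\F^r$, let $\cA,\cB,\cC$ consist respectively of the
kernels of
\[
I\otimes G_j\otimes I,\qquad G_j\otimes I\otimes I,\qquad I\otimes I\otimes G_j.
\]
For any matrices $Q,Q'$, the quotient of $X$ by $\ker(Q\otimes I\otimes Q')$ is
$\im Q\otimes\F^r\otimes\im Q'$. This is a direct sum of copies of $\F^r$, and
reduction modulo an entry of $\cA$ amounts to applying one $G_j$ to every copy. So
$\cA$ separates this quotient by Lemma~\ref{lem:rows}. The same holds for the
other two axes. Since
$\ker(I\otimes G_i\otimes I)+\ker(G_j\otimes I\otimes I)=\ker(G_j\otimes G_i\otimes I)$,
we get (F1).

In particular $\ker(Q\otimes I\otimes I)$ is always admissible. If $T$ is
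elementary, then $(G_j\otimes I\otimes I)Tx$ is determined by
$(G_j\otimes I\otimes I)x$ and one coordinate of $x$, so we may take $Q$ to be $G_j$
with one unit row appended. For a projection onto at most $k$ coordinates, $k$
unit rows suffice. This proves the bound on the width.

For (F2), let $y_i$ be the value of $I\otimes G_i\otimes I$ on the $i$th coset from
$\cA$, and $y_j'$ the value of $G_j\otimes I\otimes I$ on the $j$th coset from
$\cB$. If these cosets meet, then
\begin{equation}\label{eq:meet}
(G_j\otimes I\otimes I)y_i=(I\otimes G_i\otimes I)y'_j.
\end{equation}
Sample $r$ indices $j$ independently. Stack their $G_j$ into a matrix $G$ and their
$y'_j$ into a tensor $y'$. The probability that $G$ is not injective is at most
$2^r4^{-r}\le\frac12$. The expected fraction of $i$ that violate \eqref{eq:meet}
for some sampled $j$ is at most $100\alpha r=0.1$, so this fraction exceeds
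$\frac13$ with probability at most $0.3$. Fix a sample avoiding both events, and a
left inverse $G^-$ of $G$. For at least two thirds of the $i$ we have
$(G\otimes I\otimes I)y_i=(I\otimes G_i\otimes I)y'$, and therefore
$y_i=(I\otimes G_i\otimes I)x$ with $x=(G^-\otimes I\otimes I)y'$.

(b) Let $\alpha=10^{-3}$ and $q=\lceil\gamma w\rceil$, and apply
Theorem~\ref{thm:guv} with $\kappa=\ell+2q$. We have
$(1+\gamma)\ell\le(1-5\gamma)w$, so the output dimension is at most
$(1-5\gamma)w+2.1q+O(\log w)\le w-q$ for large $c_1$. Choose a $q$-dimensional
subspace of each kernel. These subspaces still $(2^{2q}L,\alpha)$-separate $X$, and
we use them for all three lists.

Let $\dim W\le2q$. A set $S\subseteq X/W$ has a preimage of size $|S||W|$ in $X$,
whose image in $X/A$ has size at most $|S/A||W|$. Hence the list separates $X/W$.
This proves (F1), and shows that all subspaces of dimension $q$ are admissible.
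The subspaces in \eqref{eq:targets} have dimension at least $q$, because
$\dim T^{-1}(B)\ge\dim B$ and $k\le(1-4\gamma)w\le w-q$. So the width is at most
$w-q$.

Applying separation of $X$ to the set $W$ itself shows that $A\cap W\ne0$ for at
most a fraction $2\alpha$ of the $A$. Given cosets as in (F2), averaging now yields
$B,B'$ with $B\cap B'=0$ such that at most a fraction
$200\alpha/(1-2\alpha)<\frac14$ of the $a_A$ miss $b_B$ or $b_{B'}$. Call $A$
\emph{good} if $a_A$ meets both and $A\cap(B+B')=0$. At least two thirds of the $A$
are good. If $b_B$ and $b_{B'}$ were disjoint, they would give two distinct points
of $X/(B+B')$ identified by every good $A$, contrary to separation. So there is
$x\in b_B\cap b_{B'}$. For good $A$, the coset $a_A$ contains points $x+\beta$ and
$x+\beta'$ with $\beta\in B$ and $\beta'\in B'$. Then
$\beta-\beta'\in A\cap(B+B')=0$, so $\beta\in B\cap B'=0$ and $x\in a_A$.
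\end{proof}

\section{Complexity of finding nearly sparse solutions}\label{sec:sparse}

Fix a rational $\varepsilon\in(0,1)$ and let $\gamma=\varepsilon/20$. We shall
reduce \textsc{3sat} to the following problem.

\begin{problem}\label{prob:sparse}
We are given a rational subspace $V\subseteq\R^d$, where $d\ge2$ is a power of two,
and a functional $\varphi$ that sums a specified set of coordinates. Distinguish
between two cases.
\begin{itemize}
\item[\textsc{yes}:] Some $h\in V\cap\{0,1\}^d$ with $\varphi(h)=1$ has at most
$d^\varepsilon$ nonzero entries.
\item[\textsc{no}:] Every $h\in V$ with $\varphi(h)=1$ has $\ell^1$-distance at least
$d^{-\varepsilon}$ from every vector with at most $d^{1-\varepsilon}$ nonzero
entries.
\end{itemize}
\end{problem}

A \emph{diagram} is a loopless directed graph with an $\F$-space $X_v$ at each node
and a linear map $T:X_u\to X_v$ on each edge $u\to v$. Some nodes, which have
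dimension at most $k$ and no outgoing edges, are designated as \emph{terminals}.
The \emph{size} is the number of nodes and edges, and the \emph{width} is
$\max_v\dim X_v$. A \emph{point solution} consists of points $x_v\in X_v$ with
$Tx_u=x_v$ on every edge. A \emph{$(K,\eta)$-solution} consists of $K$-sparse
measures $\mu_v$ on $X_v$ with $\norm{T\mu_u-\mu_v}\le\eta$ on every edge.

A diagram $\Psi'$ \emph{simulates} $\Psi$ \emph{at cost} $\lambda\in\mathbb N$ if it
has the same terminals, its size is at most $\lambda$ times that of $\Psi$, and
\begin{itemize}
\item every point solution of $\Psi$ coincides on the terminals with a point
solution of $\Psi'$;
\item if $\lambda K\le L$, every $(K,\eta)$-solution of $\Psi'$ coincides on the
terminals with a $(\lambda K,\lambda\eta)$-solution of $\Psi$.
\end{itemize}
Simulations compose, and their costs multiply.

\begin{lemma}\label{lem:sim}
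Suppose that $X=\F^w$ has an $(L,\alpha)$-frame of width at most $w'$, where
$w'\ge k$, with lists of length at most $D$. Then every diagram of width at most
$w$ is simulated by one of width at most $w'$, at cost $(wD/\alpha)^{O(1)}$.
\end{lemma}

\begin{proof}
We first normalize the diagram. Embed each nonterminal space in $X$, and
precompose its outgoing maps with a projection of $X$ onto it. Measures are
carried back by these projections with no increase in error. Write each map into
a terminal as a map on $X$ followed by a coordinate projection. Then subdivide the
edges so that all maps between nonterminals are elementary. Errors add along the
subdivided edges, so the cost so far is $O(w^2)$.

Now replace each nonterminal $v$ by nodes $(v,W)$ with spaces $X/W$, one for each
entry $W$ of the frame. For each old edge $u\to v$ with elementary map $T$, and each
$B\in\cB$, choose an admissible $W\subseteq T^{-1}(B)$ of codimension at most $w'$.
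Add an \emph{extra} node $(u,W)$ with space $X/W$, and an edge from it to $(v,B)$
carrying the map induced by $T$. Treat each edge into a terminal likewise, with
one admissible $W$ inside the kernel of the projection. Finally, join $(v,W)$ and
$(v,W')$ by the quotient maps to a new node with space $X/(W+W')$, whenever they
come from different lists, or one comes from $\cA$ and the other is extra. The
size grows by a factor of $O(D^2)$, and point solutions pass to the quotients.

Take a $(K,\eta)$-solution of the new diagram with $6K\le L$. Measures at nodes
joined in the last step agree within $2\eta$. Lemma~\ref{lem:glue} gives
$3K$-sparse measures $\mu_v$ on $X$ such that
$\norm{\mu_v/W-\mu_{(v,W)}}\le4\eta/\alpha$ for $W\in\cB$ and for every extra node.
On an old edge with elementary map $T$ we get
$\norm{(T\mu_u-\mu_v)/B}\le9\eta/\alpha$ for all $B\in\cB$. Since $T\mu_u-\mu_v$ is
$6K$-sparse and $\cB$ separates $X$, Lemma~\ref{lem:rip}(ii) gives
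$\norm{T\mu_u-\mu_v}\le10\eta/\alpha$. On an old edge into a terminal the error is
at most $5\eta/\alpha$.
\end{proof}

Consider a \textsc{3sat} formula with $N$ variables. By adding unused variables, we
may assume that $N$ is large and that there are at most $N$ clauses. Let
$\ell=\lceil c_2\log N\rceil$, where the large constant $c_2$ will be chosen below.
Theorem~\ref{thm:guv} gives an $(L,\frac14)$-condenser of $N^{O(1)}$ maps
$G_j:\F^N\to\F^{k-3}$. Let $\Psi$ have a root with space $\F^N$ and, for each clause
and each $j$, a terminal reached from the root by the map
\[
x\mapsto(\text{the values of the three variables of the clause},\ G_jx).
\]
A point of a terminal space is \emph{forbidden} if its first three coordinates are
the pattern that falsifies the clause.

We reduce the width $w$ of $\Psi$ in two stages. While $w\ge\ell^{13}$, apply
Lemma~\ref{lem:sim} with the frame of Lemma~\ref{lem:frames}(a) for
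$r=\lceil w^{1/3}\rceil$. The new width is at most
$(k+1)r^2\le8\ell w^{2/3}\le w^{3/4}$. Each step costs $w^{O(1)}$, so this stage
costs $N^{O(1+3/4+9/16+\cdots)}=N^{O(1)}$. Then, while $w\ge(1+8\gamma)\ell$, use
Lemma~\ref{lem:frames}(b). This takes $O(\log\ell)$ steps of cost $\ell^{O(1)}$
each, for a total cost of at most $N$ when $N$ is large.

We obtain in polynomial time a diagram $\Psi'$ of width at most $(1+8\gamma)\ell$
that simulates $\Psi$. For large $N$, both its size and the cost of the simulation
are at most $\lambda=N^{c_3}$, where the integer $c_3$ depends on $\gamma$ but
\emph{not on $c_2$}. We may therefore choose $c_2$ so large that
$L^{\varepsilon/2}\ge4N\lambda^2$. Let $d$ be the least power of two with
$d\ge\lambda L^{1+8\gamma}$. Then $d$ is polynomial in $N$, and
\begin{equation}\label{eq:d}
d^{1-\varepsilon}\le2\lambda L^{1-\varepsilon/2}\le L/\lambda,\qquad
d^\varepsilon\ge4N\lambda.
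\end{equation}

A family $h=(h_v)$ of measures at the nodes of $\Psi'$ has at most $d$ coordinates,
and we pad it with zeros to a vector in $\R^d$. Let $V$ consist of the families
that satisfy $Th_u=h_v$ on every edge and vanish at all forbidden points. Let
$\varphi(h)$ be the sum of the values of $h$ at one fixed terminal.

If the formula is satisfiable, then $\Psi$, and hence $\Psi'$, has a point solution
that avoids the forbidden points. Its unit point masses form a vector
$h\in V\cap\{0,1\}^d$ with $\varphi(h)=1$ and at most $\lambda\le d^\varepsilon$
ones.

Suppose that the formula is unsatisfiable, and let $h\in V$ with $\varphi(h)=1$.
Keep the $K=\lfloor d^{1-\varepsilon}\rfloor$ entries of $h$ of largest absolute
value, and let $\eta$ be the $\ell^1$-norm of the rest. What we keep is a
$(K,\eta)$-solution of $\Psi'$. By \eqref{eq:d}, it yields an $L$-sparse measure
$\mu$ at the root of $\Psi$ whose images are within $\lambda\eta$ of the truncated
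terminal measures. In particular $\norm\mu\ge1-\eta-\lambda\eta$.

Let $\mu'$ be the restriction of $\mu$ to the assignments that falsify a given
clause. The terminal measures vanish at forbidden points, so
$\norm{G_j\mu'}\le\lambda\eta$ for every $j$, and $\norm{\mu'}\le2\lambda\eta$ by
Lemma~\ref{lem:rip}(ii). Every assignment falsifies some clause, whence
$\norm\mu\le2N\lambda\eta$. The two bounds on $\norm\mu$ give
$\eta\ge1/(4N\lambda)\ge d^{-\varepsilon}$. We have proved the following.

\begin{theorem}\label{thm:sparse}
For every rational $\varepsilon\in(0,1)$, Problem~\ref{prob:sparse} is NP-hard, and
remains so when $d$ is required to exceed any given constant.
\end{theorem}

\section{Inapproximability of the barrier parameter}

We now turn an instance of Problem~\ref{prob:sparse} into a polytope. If $\varphi$
vanishes on $V$, the answer is \textsc{no} and we output a simplex of large fixed
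dimension $n$, for which $\nu\le n+1$. Assume that it does not.

Let $J$ be the set of coordinates that do not vanish identically on $V$. Let $H$
be the $d\times d$ Sylvester--Hadamard matrix, so that $H$ has entries $\pm1$ and
$HH^\top=H^\top H=dI$. The polytope $P$ consists of the points
$x=(y,t,u,u')\in V\times\R^J\times\R^d\times\R^d$ that satisfy
\begin{gather}
-t_i\le y_i\le t_i\quad(i\in J),\qquad\sum\nolimits_{i\in J}t_i\le1,\qquad
u,u'\in[-1,1]^d,\label{eq:light}\\
\frac{\varphi(y)}d\pm\frac{(Hu)_p+(Hu')_q}{2d}\le1\qquad(p,q=1,\dots,d).
\label{eq:heavy}
\end{gather}
A rational basis of $V$ identifies $P$ with a bounded, full-dimensional polytope
in $\R^n$, where
\[
2d+2\le n\le4d,\qquad m\le2d^2+6d+1\le n^2.
\]
The inequalities \eqref{eq:heavy} add a large multiple of $\varphi$ to the gradient
of $F$, while \eqref{eq:light} makes the Hessian large in the directions that are
far from sparse. The variables $u,u'$ only serve to make every inequality a facet.

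To check that they do, we find for each inequality a point of $P$ at which it
alone is tight. For those involving $t$, take $u=u'=0$, a small $y\in V$, and a
suitable $t$; here we use that $y_i$ takes both signs on $V$ for $i\in J$. For the
cubes, take $y=0$, a small positive $t$, and a signed unit coordinate vector
$(u,u')$. For \eqref{eq:heavy}, choose $(y,t)$ satisfying its inequalities in
\eqref{eq:light} strictly, with $\theta=\varphi(y)/d>0$. Let $u,u'$ be
$\pm(1-\theta)$ times rows $p,q$ of $H$. The chosen left-hand side equals $1$, and
the others are at most $\theta+(1-\theta)/2<1$.

Denote the $2d^2$ linear forms in \eqref{eq:heavy} by $g_j$. On $P$ we have
$|\varphi(y)|\le1$ and $\norm{Hu}_2,\norm{Hu'}_2\le d$, so
\begin{equation}\label{eq:g}
\sum\nolimits_jg_j(x)=2d\,\varphi(y)\ \text{ for all }x,\qquad
\sum\nolimits_jg_j(x)^2\le2+2d\ \text{ for }x\in P.
\end{equation}

In the \textsc{yes} case, let $h$ be the given vector, with $K\le d^\varepsilon$
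ones. Take the interior point with $y=0$, $u=u'=0$, and $t_i=h_i/(4K)+1/(4d)$, and
the direction $(h,0,0,0)$. The nonzero entries of the vector $z$ in \eqref{eq:z}
are $K$ pairs $\pm1/t_i$, of absolute value at most $4K$, and $2d^2$ entries equal
to $1/d$. Hence
\begin{equation}\label{eq:yes}
\nu\ge\frac{4d^2}{32K^3+2}\ge\frac19d^{2-3\varepsilon}.
\end{equation}

In the \textsc{no} case, take any interior point $x$ and any direction $e$, and let
$h\in V$ be the $y$-component of $e$. The two slacks $t_i\pm y_i$ are at most
$2t_i$, so they contribute at least $h_i^2/(2t_i^2)$ to $\norm z_2^2$. Let
$J'=\{i\in J:t_i\le d^{\varepsilon-1}\}$. Since $\sum t_i\le1$, we have
$|J\setminus J'|\le d^{1-\varepsilon}$ and $\sum_{J'}t_i^2\le d^{\varepsilon-1}$.
The \textsc{no} condition, rescaled, and Cauchy--Schwarz give
\[
d^{-\varepsilon}|\varphi(h)|\le\sum\nolimits_{i\in J'}|h_i|
\le\sqrt2\,d^{(\varepsilon-1)/2}\norm z_2.
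\]
The entries of $z$ belonging to \eqref{eq:heavy} are $z_j=g_j(e)/(1-g_j(x))$, that
is, $z_j=g_j(e)+z_jg_j(x)$. By \eqref{eq:g}, their sum has absolute value at most
$2d|\varphi(h)|+\sqrt{2d+2}\,\norm z_2$. There are at most $6d+1$ other entries.
Altogether,
\begin{equation}\label{eq:no}
\nu\le\bigl(2\sqrt2\,d^{(1+3\varepsilon)/2}+\sqrt{2d+2}+\sqrt{6d+1}\bigr)^2
\le64\,d^{1+3\varepsilon}.
\end{equation}

Apply Theorem~\ref{thm:sparse}, \eqref{eq:yes}, and \eqref{eq:no} with a positive
rational number at most $\varepsilon/4$ in place of $\varepsilon$. The constants are
absorbed for large $d$, and we obtain our main result.

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,\frac12)$. Given an irredundant rational description of a
full-dimensional polytope in $\R^n$ with $m\le n^2$ facets, it is NP-hard to
distinguish whether its logarithmic barrier has $\nu\ge n^{2-\varepsilon}$ or
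$\nu\le n^{1+\varepsilon}$.
\end{theorem}

\begin{corollary}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates $\nu$
within a factor of $n^{1-\varepsilon}$, or of $m^{1/2-\varepsilon}$, for any fixed
$\varepsilon>0$.
\end{corollary}

Since the descriptions are irredundant, the optimal $\sigma$ equals $1$. The same
statements thus hold for the product $\sigma\nu$, which does not change when $F$ is
multiplied by a positive constant.

\section{Approximability of the barrier parameter}

We now show that these exponents cannot be raised. Let $P$ be any polytope as in
Section~2, with redundant inequalities allowed. Scaling a slack changes $F$ by a
constant, so after solving $2m$ linear programs we may assume that $s_i$ has range
$[1-\delta_i,1]$ on $P$. Put $\Delta=\sum_i\delta_i^2$, $a=\sum_ia_i$, and, for
$x\in\Omega$,
\[
M(x)=\max_{h\ne0}\frac{(a^\top h)^2}{\sum_i(a_i^\top h)^2/s_i(x)}
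=\max_h\Bigl[2a^\top h-\sum\nolimits_i\frac{(a_i^\top h)^2}{s_i(x)}\Bigr].
\]
The bracket is jointly concave in $(x,h)$, so $M(x)$ is concave. Let
$M^*=\sup_\Omega M(x)$. We claim that
\begin{equation}\label{eq:sandwich}
\nu\le2(M^*+\Delta)\le288\,n\nu.
\end{equation}
For the first inequality, write $\sum_iz_i=a^\top h+\sum_iz_i(1-s_i(x))$. Since
$s_i\le1$, the two terms are at most $\sqrt{M^*}\norm z_2$ and
$\sqrt\Delta\norm z_2$ in absolute value.

For the second, choose affine coordinates in which the ellipsoid of least volume
containing $P$ is the unit ball. By John's theorem \cite{Jo}, $P$ carries a
probability distribution whose mean $x_0$ is the center of the ball and whose
covariance is $I/n$. Writing $\bar s_i=s_i(x_0)$, we get
$\max_P(s_i-\bar s_i)^2\le n\Var s_i$. Also $\Var s_i\le\bar s_i(1-\bar s_i)$,
because $0\le s_i\le1$. Hence
\[
\delta_i^2\le4n\Var s_i,\qquad\bar s_i\ge1/(n+1).
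\]
For $y\in P$, apply \eqref{eq:semi} at the midpoint of $x_0$ and $y$:
\[
\nu\ge\sum_i\frac{\bar s_i-s_i(y)}{\bar s_i+s_i(y)}
=\sum_i\left[\frac{\bar s_i-s_i(y)}{2\bar s_i}
+\frac{(\bar s_i-s_i(y))^2}{2\bar s_i(\bar s_i+s_i(y))}\right].
\]
Averaging over $y$ gives $\nu\ge\sum_i\Var s_i/(4\bar s_i)$, and so
\begin{equation}\label{eq:delta}
\Delta\le\sum\nolimits_i\delta_i^2/\bar s_i\le16\,n\nu.
\end{equation}

Given $x\in\Omega$ and $h$, let $x'=(x+x_0)/2$, so that
$s_i(x')\ge\bar s_i/2\ge1/(4n)$. Put $z_i=a_i^\top h/s_i(x')$ and
$E=\sum_iz_i^2s_i(x')$. By Cauchy--Schwarz and \eqref{eq:delta},
\[
|a^\top h|\le\Bigl|\sum\nolimits_iz_i\Bigr|+\sum\nolimits_i|z_i|\delta_i
\le\sqrt{4n\nu E}+\sqrt{32n\nu E}\le8\sqrt{n\nu E}.
\]
Since $E\le2\sum_i(a_i^\top h)^2/s_i(x)$, we get $M^*\le128\,n\nu$, which completes
the proof of \eqref{eq:sandwich}.

The algorithm does not need $x_0$. Take any rational $x_1\in\Omega$ of polynomial
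bit length. On the polytope $(P+x_1)/2$ the slacks are at least $s_i(x_1)/2$, and
$M(x)=a^\top(\sum_ia_ia_i^\top/s_i(x))^{-1}a$ and its gradient can be evaluated
exactly at rational points. As $M$ is concave and nonnegative, its maximum there
is at least $M^*/2$. Its values are at most $128\,nm$. The ellipsoid method
\cite{GLS} therefore finds in polynomial time a number $M'$ with
$M^*/2-1\le M'\le M^*$. We output $\min\{m,\,4M'+4+2\Delta\}$. By
\eqref{eq:sandwich} and $n\le\nu\le m$, this proves the following.

\begin{theorem}\label{thm:alg}
For a full-dimensional polytope in $\R^n$ given by $m$ rational inequalities, the
parameter of the logarithmic barrier can be approximated in polynomial time within
a factor of $O(\min\{n,m/n\})$, and hence within $O(\sqrt m)$.
\end{theorem}

\section{Conclusion}

The calculus of self-concordant barriers certifies that the logarithmic barrier
has $\sigma=1$ and $\nu\le m$. For an irredundant description the first constant is
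exact. The second may be too large by a factor of almost $\sqrt m$, and it is
NP-hard to find out whether it is. Up to an arbitrarily small power, this is the
strongest inapproximability that the problem allows.

\end{document}
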